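\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\cD{{\cal D}}
\def\Pe{P_{err}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Partial $\ell_1$ optimization with a fixed random matrix -- error exponents and a second phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

On the good side of its phase transition, $\ell_1$ optimization misses a given sparse vector with probability $e^{nI+o(n)}$, where $I<0$ is known explicitly. This probability is an average over Gaussian matrices, whereas a matrix in actual use is drawn once and then applied to many vectors. We determine exactly when $I$ is the error exponent of such a matrix. The answer is given by a number $\Delta\geq 0$, the maximum of an explicit function of one variable. We prove that the average error is produced by a set of matrices of probability $e^{-n\Delta+o(n)}$, each of which misses a fraction $e^{n(I+\Delta)+o(n)}$ of the sparse vectors. If $\Delta=0$, a typical matrix has error exponent $I$. If $\Delta>0$, a typical matrix is exponentially better than the average. Both cases occur at every sparsity level, so the region of successful recovery contains a second phase transition. The results cover the standard, the partial, and the hidden partial $\ell_1$.

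\vspace*{0.25in} \noindent {\bf Index Terms: Linear systems of equations; partial $\ell_1$; large deviations; typical matrices; condensation}.

\section{Introduction}

A sparse vector can be computed from far fewer linear equations than it has entries, and a linear program suffices for the task \cite{CRT,Don}. Let $A\in\R^{m\times n}$ and $y=A\tilde x$, where $\tilde x$ has $k$ nonzero entries. We consider the programs
\begin{eqnarray}
\mbox{min} & & \sum_{i\notin\Gamma}|x_i|\nonumber\\
\mbox{subject to} & & Ax=y. \label{eq:l1}
\end{eqnarray}
The choice $\Gamma=\emptyset$ gives the standard $\ell_1$. If $\Gamma$ consists of $\eta k$ known locations of the support, (\ref{eq:l1}) is the \emph{partial} $\ell_1$ \cite{VL,StoBetter}. If $\Gamma$ is a support estimate that also contains wrong locations, it is the \emph{hidden partial} $\ell_1$ \cite{StoBetter}.

Throughout, $A$ has i.i.d.\ standard normal entries, $m/n\to\alpha$ and $k/n\to\beta$. In this regime (\ref{eq:l1}) has a phase transition (PT): a given $\tilde x$ is recovered when $\alpha$ exceeds a threshold $\alpha_w$ and is missed when $\alpha<\alpha_w$ \cite{Don,StoUpper,StoBetter}. Stojnic \cite{StoLDP,StoPartial} refined this to a large deviation principle (LDP). For $\alpha>\alpha_w$ he expressed the probability of failure as $e^{nI+o(n)}$, with $I$ in closed form.

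That probability is taken over the matrix. Likewise, the geometric formulas behind it give \emph{expected} face numbers of random polytopes \cite{AS,VS,Don,DT}. The error rate of one matrix is a different quantity. Draw the support and the signs of $\tilde x$, and the set $\Gamma$, uniformly at random, and put
\[
\Pe(A)=\P\big(\tilde x\mbox{ is not the unique solution of (\ref{eq:l1})}\,\big|\,A\big).
\]
The known LDP says that $\E\Pe(A)=e^{nI+o(n)}$. An exponentially small mean can be entirely due to rare matrices. This does happen below the strong threshold \cite{Don,StoLift}, where $\Pe(A)=0$ for nearly all $A$. To our knowledge, it has not been determined where $I$ describes a matrix that one would actually draw.

We answer this question for all $\alpha\in(\alpha_w,1)$. Formula (\ref{eq:Delta}) defines a number $\Delta\geq0$, and Theorem \ref{thm:main} shows that
\begin{align*}
&\tfrac1n\log\Pe(A)\to I+\Delta &&\mbox{for a matrix on which one random vector has failed,}\\
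&\tfrac1n\log\Pe(A)\to I &&\mbox{for a typical matrix, if and only if }\Delta=0.
\end{align*}
Theorem \ref{thm:prop} shows that $\Delta=0$ next to the PT and that $\Delta>0$ when $\alpha$ is close to one.

The distinction between the average code and the typical code is classical in coding theory \cite{BF}. For random constraint satisfaction, the point where a count separates from its mean is called the condensation threshold, and it has been located in many models through the associated planted model \cite{KMRSZ,CKPZ}. Related formulas exist for inference with Gaussian matrices \cite{BKMMZ}. These results rely on a likelihood that factors over the constraints. Failure of (\ref{eq:l1}) asserts the existence of a null vector in a cone, and does not factor in this way.

Our proof estimates $\E\Pe(A)^p$ on both sides of $p=1$. For $p>1$ we group the offending null vectors around a center, following Subag's approach to spin glasses \cite{Sub,CPS}. We then apply Stojnic's exponential form \cite{StoLift,StoLDP} of Gordon's inequality \cite{Gor} twice, once around the center and once to the center itself. For $p<1$ we add the equations one at a time, in the spirit of the interpolations of Guerra \cite{Gue} and of Franz and Leone \cite{FL}. The two estimates have the same slope at $p=1$, and this makes the result exact.

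Section \ref{sec:ens} recalls the ensemble results in the form we need. Section \ref{sec:fixed} treats a fixed matrix, and Section \ref{sec:hid} transfers the results to the hidden partial $\ell_1$.

\section{Partial $\ell_1$ -- phase transitions and ensemble large deviations}\label{sec:ens}

We write $|\cdot|$ for the Euclidean norm and $\varphi,\Phi$ for the standard normal density and distribution function. The letters $g,g'$ denote independent standard Gaussian scalars or vectors. An event has \emph{overwhelming} probability if its complement is exponentially unlikely in $n$. Constants $C,c_1,c_2,\dots$ are positive and do not depend on $n$.

\subsection{Patterns and cones}

The \emph{pattern} of $(\tilde x,\Gamma)$ is the vector $s\in\{0,+,-,*\}^n$ with $s_i=*$ for $i\in\Gamma$ and $s_i=\mbox{sign}(\tilde x_i)$ otherwise. Set
\[
f_0(u)=|u|,\quad f_\pm(u)=\pm u,\quad f_*(u)=0,\qquad f_s(w)=\sum_if_{s_i}(w_i),\qquad D_s=\{w: f_s(w)\leq0\}.
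\]
Since $f_s$ is the directional derivative of the objective at $\tilde x$, program (\ref{eq:l1}) fails exactly when $\ker A\cap D_s$ contains a nonzero vector. We call such a vector a \emph{witness}.

Let $s$ be uniform among the patterns with $n_0$ zeros and $n_*$ stars, where
\[
n_0/n\to\pi_0>0,\qquad n_*/n\to\pi_*\geq0,\qquad \pi_+=\pi_-=(1-\pi_0-\pi_*)/2>0,
\]
and $n_*=0$ if $\pi_*=0$. Then $\Pe(A)=\P_s(\ker A\cap D_s\neq\{0\})$. The partial $\ell_1$ with $0\leq\eta<1$ is the case
\begin{equation}\label{eq:pipartial}
\pi_0=1-\beta,\qquad \pi_*=\eta\beta .
\end{equation}

We use the following facts about a polyhedral cone $K\subset\R^n$ \cite{ALMT,MT,AL}. Let $\Pi_K$ be the projection onto $K$. For almost every $h$, its Jacobian $J(h)$ is the orthogonal projector onto the span of the smallest face containing $\Pi_Kh$. Write $d(h)=\mbox{tr}\,J(h)$. The intrinsic volumes of $K$ are $v_i(K)=\P(d(g)=i)$, and given $d(g)=i$ one has $|\Pi_Kg|^2\sim\chi^2_i$. If $L$ is a uniformly random subspace of codimension $j$, then
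\begin{equation}\label{eq:crofton}
\E v_i(K\cap L)=v_{i+j}(K)\quad(i\geq1),\qquad \sum_{i>j}v_i(K)\leq\P(K\cap L\neq\{0\})\leq2\sum_{i>j}v_i(K).
\end{equation}

\subsection{A scalar law}\label{sec:scalar}

For $\alpha\in(1-\pi_0,1)$ let $\tau,t>0$ solve
\begin{equation}\label{eq:taut}
\frac{\tau(2\Phi(\tau)-1)}{2\varphi(\tau)}=\frac{1-\alpha}{\alpha-\pi_*},\qquad
\frac{t\,\Phi(-t)}{\varphi(t)}=\frac{\alpha-1+\pi_0}{\alpha-\pi_*},\qquad\mbox{and put}\quad \kappa=\frac t\tau,\quad c=1-\kappa^{-2}.
\end{equation}
The left sides are increasing, with ranges $(0,\infty)$ and $(0,1)$. So the solutions are unique, and $\kappa$ increases continuously from $0$ to $\infty$ with $\alpha$. The PT $\alpha_w$ is the point where $\kappa=1$. In the notation of \cite{StoPartial}, $\tau=\nu$ and $\kappa=1/A_0$. From now on $\alpha_w<\alpha<1$, so that $0<c<1$.

For a label $\sigma\in\{0,+,-,*\}$ and $h\in\R$ define
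\[
u_0(h)=\mbox{sign}(h)(|h|-\tau)_+,\qquad u_\pm(h)=h\mp\tau,\qquad u_*(h)=h .
\]
Then $u_\sigma(h)$ maximizes $hu-u^2/2-\tau f_\sigma(u)$ over $u$, and the maximum is $u_\sigma(h)^2/2$. Put
\begin{equation}\label{eq:r}
Z_\sigma=\E e^{cu_\sigma(g)^2/2},\qquad \psi=\sum_\sigma\pi_\sigma\log Z_\sigma,\qquad I=\psi-\alpha\log\kappa,\qquad
r(h)=\sum_\sigma\pi_\sigma\frac{e^{cu_\sigma(h)^2/2}}{Z_\sigma}.
\end{equation}
Draw $\sigma$ from $\pi$, draw $H$ from the density $\varphi e^{cu_\sigma^2/2}/Z_\sigma$, and let $u=u_\sigma(H)$. The density of $H$ is then $r\varphi$. Completing squares and using (\ref{eq:taut}) gives the law of $u$:
\begin{itemize}
\item If $\sigma=*$, then $u/\kappa\sim N(0,1)$. If $\sigma=\pm$, then $\pm u/\kappa\sim N(-t,1)$.
\item If $\sigma=0$, then $u\neq0$ with probability $(\alpha-1+\pi_0)/\pi_0$. In that case $|u|/\kappa$ is $N(-t,1)$ conditioned to be positive, and has mean $2\pi_+t/(\alpha-1+\pi_0)$.
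\end{itemize}
For $N(-t,1)$, conditioned or not, the second moment equals $1-t\cdot\mbox{mean}$. Hence
\begin{equation}\label{eq:stat}
\E f_\sigma(u)=0,\qquad \E u^2=\kappa^2\alpha=:N .
\end{equation}

\subsection{The ensemble exponent}

For every $h\in\R^n$,
\begin{equation}\label{eq:dual}
\tfrac12|\Pi_{D_s}h|^2=\max_{w\in D_s}\big(h\cdot w-\tfrac12|w|^2\big)\leq\max_w\big(h\cdot w-\tfrac12|w|^2-\tau f_s(w)\big)=\tfrac12\sum_iu_{s_i}(h_i)^2 .
\end{equation}
Each admissible pattern has probability $e^{o(n)}\prod_i\pi_{s_i}$ and satisfies $\prod_iZ_{s_i}=e^{n\psi+o(n)}$. Extending the sum over $s$ to all patterns, we obtain, uniformly in $h$,
\begin{equation}\label{eq:key}
\E_s\,e^{c|\Pi_{D_s}h|^2/2}\leq e^{n\psi+o(n)}\prod_ir(h_i).
\end{equation}
We also need, for every $\epsilon>0$,
\begin{equation}\label{eq:vi}
\sum_iv_i(D_s)\kappa^i=e^{n\psi+o(n)},\qquad \sum_{|i-\alpha n|>\epsilon n}v_i(D_s)\kappa^i\leq e^{n(\psi-c_1(\epsilon))}.
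\end{equation}
The first sum equals $\E e^{c|\Pi_{D_s}g|^2/2}$, so (\ref{eq:dual}) bounds it by $e^{n\psi+o(n)}$. The same bound holds when $\kappa>1$ is varied with $\tau$ held fixed, and $\partial\psi/\partial\log\kappa=\alpha$ by (\ref{eq:stat}). Chernoff's bound then gives the second claim. For the lower bound in the first claim, tilt $g_i$ to the law of $H$ given $\sigma=s_i$. By (\ref{eq:stat}), the vector $(u_{s_i}(g_i))_i$ then has $f_s=o(n)$ with probability tending to one. Changing its signed coordinates by $o(1)$ moves it into $D_s$, so (\ref{eq:dual}) is tight up to $o(n)$ under the tilt. This proves (\ref{eq:vi}).

\begin{theorem}[Ensemble LDP \cite{StoLDP,StoPartial}]\label{thm:ens}
For $\alpha_w<\alpha<1$ one has $\E\Pe(A)=e^{nI+o(n)}$.
\end{theorem}
\begin{proof}
By (\ref{eq:crofton}), $\E\Pe(A)$ is within a factor of two of $\sum_{i>m}v_i(D_s)$. This is at most $\kappa^{-m}e^{n\psi+o(n)}$. For the lower bound, apply (\ref{eq:vi}) at $\alpha+2\epsilon$ and use the continuity of $I$.
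\end{proof}

\section{Partial $\ell_1$ -- large deviations for a fixed matrix}\label{sec:fixed}

For $0\leq\theta\leq1$ let
\[
r_\theta(y)=\E\, r\big(\sqrt\theta\,y+\sqrt{1-\theta}\,g\big),\qquad \cD(\theta)=\E\, r_\theta(g)\log r_\theta(g).
\]
Thus $\cD(\theta)$ is the relative entropy of $\sqrt\theta H+\sqrt{1-\theta}\,g$ with respect to $N(0,1)$. The function $r$ is bounded away from zero, and $\E r_\theta(g)^p\leq\E r(g)^p<\infty$ for $1\leq p<1/c$. Therefore $\cD$ is continuous and, uniformly in $\theta$,
\begin{equation}\label{eq:taylor}
\log\E r_\theta(g)^p=(p-1)\cD(\theta)+O((p-1)^2)\qquad(p\to1).
\end{equation}
Put $\lambda_\theta^2=1+\theta(\kappa^2-1)$ and $\omega(\lambda)=(\lambda^2-1)/2-\log\lambda$. The quantity that governs a fixed matrix is
\begin{equation}\label{eq:Delta}
\boxed{\ \Delta=\max_{0\leq\theta\leq1}\big(\cD(\theta)-\alpha\,\omega(\lambda_\theta)\big).\ }
\end{equation}
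The choice $\theta=0$ shows that $\Delta\geq0$.

\subsection{Moments of order $p>1$}

\subsubsection{A comparison inequality}

For $v\geq0$ define the smooth function
\[
G(v)=-\frac{v^2}2+\max_{\rho>0}\Big(\alpha\log\rho-\frac\alpha2(\rho^2-1)-\sqrt\alpha\,v\rho\Big).
\]
If $v=\sqrt\alpha(\lambda-1/\lambda)$ with $\lambda\geq1$, the maximizer is $\rho=1/\lambda$, and
\begin{equation}\label{eq:G}
G(v)=-\alpha\log\lambda-\frac\alpha2(\lambda^2-1),\qquad vG'(v)-G(v)=-\alpha\,\omega(\lambda).
\end{equation}
Let $U$ be a subset of the ball of radius $C\sqrt n$, let $F$ be a bounded function on $U$, and let $0\leq a\leq C$. Then, uniformly in these data,
\begin{equation}\label{eq:gordon}
\E\sup_{z\in U}e^{F(z)-a|Az|-nG(a|z|/\sqrt n)}\leq e^{o(n)}\,\E\sup_{z\in U}e^{F(z)+a\,g\cdot z}.
\end{equation}
Indeed, let $g_0\in\R$ and $g_1\in\R^m$ be further independent standard Gaussians. Gordon's min--max inequality \cite{Gor} says that $\sup_z(F(z)-a|Az|+a|z|g_0)$ is stochastically dominated by $\sup_z(F(z)+a\,g\cdot z-a|z||g_1|)$. Apply it on each of the $O(\sqrt n)$ shells $\ell\leq|z|<\ell+1$ and take exponential moments. On a shell, $g_0$ contributes at least $e^{a^2\ell^2/2-o(n)}$ on the left. On the right $g_1$ contributes at most $\E e^{-a\ell|g_1|}$, which equals $\exp(nG(a\ell/\sqrt n)+a^2\ell^2/2+o(n))$ by Laplace's method. Summing over the shells gives (\ref{eq:gordon}).

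\subsubsection{Witnesses around a given center}

We normalize witnesses by $|w|^2=Nn$. Fix a center $z$ with $|z|^2=qNn$, $0\leq q\leq1$. Define $\theta\in[0,1]$ by $\lambda_\theta^2=1/(1-cq)$, and put
\[
\lambda=\lambda_\theta,\qquad\lambda'=\kappa/\lambda,\qquad b=c\sqrt\theta,\qquad a=c\sqrt{1-\theta}.
\]
From $cq=1-\lambda^{-2}$ and $cN=\alpha(\kappa^2-1)$ one gets
\[
v_\theta:=b\sqrt{Nq}=\sqrt\alpha\Big(\lambda-\frac1\lambda\Big),\quad v':=a\sqrt{N(1-q)}=\sqrt\alpha\Big(\lambda'-\frac1{\lambda'}\Big),\quad a^2Nq=\alpha(\kappa^2-\lambda^2-\lambda'^2+1).
\]
Together with (\ref{eq:G}), these give
\begin{equation}\label{eq:split}
G(v_\theta)+G(v')-\tfrac12a^2Nq+\tfrac12cN=-\alpha\log\kappa .
\end{equation}

For $y\in\R^n$ and $0<\epsilon<1$, let $B_s$ be the set of $w\in D_s$ with $|w|^2=Nn$, $|z\cdot(w-z)|\leq\epsilon n$ and $|y\cdot(w-z)|\leq\epsilon n$. Define
\[
P_{z,y}(A)=\P_s\big(\exists w\in B_s:\ |A(w-z)|\leq\epsilon n\big).
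\]
On $B_s$ we have $|w-z|^2=N(1-q)n+O(\epsilon n)$. So (\ref{eq:gordon}), applied to $U=B_s-z$, yields
\[
\E P_{z,y}(A)\leq e^{nG(v')+C\sqrt\epsilon\,n}\,\E_s\E\sup_{w\in B_s}e^{a\,g\cdot(w-z)}
\leq e^{nG(v')-a^2|z|^2/2+C\sqrt\epsilon\,n}\,\E_s\E\sup_{w\in B_s}e^{a\,g\cdot w}
\]
for large $n$. The second step uses $\E e^{-ag\cdot z}F(g)=e^{a^2|z|^2/2}\E F(g-az)$ and $z\cdot w\geq|z|^2-\epsilon n$. Now let $h=\sqrt\theta\,y+\sqrt{1-\theta}\,g$. For $w\in B_s$,
\[
a\,g\cdot w=c\,h\cdot w-b\,y\cdot w\leq\tfrac c2|\Pi_{D_s}h|^2+\tfrac c2Nn-b\,y\cdot z+\epsilon n .
\]
Inserting (\ref{eq:key}) and (\ref{eq:split}), we find
\begin{equation}\label{eq:band}
\E P_{z,y}(A)\leq e^{T(z,y)+C\sqrt\epsilon\,n},\qquad T(z,y)=n(I-G(v_\theta))+\sum_i\log r_\theta(y_i)-b\,y\cdot z,
\end{equation}
uniformly in $z$ and $y$. Let $R$ be a large constant, fixed below. Let $T(z)$ be the minimum of $T(z,y)$ over $|y|\leq R\sqrt n$, attained at $y(z)$.

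\subsubsection{All centers at once}

We start with a clustering fact.

\smallskip\noindent\emph{For $0<\delta<1$ there is $c(\delta)>0$, independent of the dimension, with the following property. For every random vector in the unit ball there is an event of probability at least $c(\delta)$, conditionally on which its covariance has operator norm at most $\delta$.}\smallskip

Suppose some direction has variance above $\delta$. Cut the ball into at most $3/\sqrt\delta$ slabs of width $\sqrt\delta$ in that direction. Conditioning on the slab lowers the trace of the covariance by at least $\delta/2$ on average. Traces lie in $[0,1]$, so the slabs in which the trace drops by at least $\delta/4$ have total probability at least $\delta/4$. Condition on one that has probability at least $\delta^{3/2}/12$, and repeat. The process stops within $4/\delta$ rounds, which proves the fact.

Choose a $\sqrt{\delta Nn}$-net $\cal N$ of the ball of radius $\sqrt{Nn}$ with $|{\cal N}|\leq(5/\sqrt\delta)^n$ and with all squared norms integers. One can shrink the points of a net of half this mesh. For $z\in\cal N$, the set
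\[
{\cal A}_z=\{A':\ P_{z,y(z)}(A')\leq2\,\E P_{z,y(z)}\}
\]
has probability at least $1/2$. Put $K_0=1+2|I|$ and $K_1=K_0+\log(5/\sqrt\delta)$. By Gaussian concentration and a union bound, outside an event of probability $2e^{-K_0n}$ we have $\|A\|_{op}\leq C\sqrt n$, and $A$ lies within Frobenius distance $\sqrt{2K_1n}$ of \emph{every} ${\cal A}_z$.

Take such an $A$ with $\Pe(A)>0$, and choose a witness $w_s$ for each failing $s$. The clustering fact gives a family of failing patterns, of probability at least $c(\delta)\Pe(A)$, on which the covariance of $w_s$ has norm at most $\delta Nn$. The mean of $w_s$ over this family lies in $\ker A$. Let $z\in\cal N$ be nearest to that mean. Then $|Az|\leq C\sqrt\delta\,n$, and the second moment matrix of $w_s-z$ has norm at most $2\delta Nn$. Pick $A'\in{\cal A}_z$ with $\|A-A'\|_F^2\leq3K_1n$. Averaging over the family gives
\begin{align*}
&\mbox{avg}\,|A'(w_s-z)|^2\leq2|Az|^2+4\delta Nn\,\|A-A'\|_F^2\leq C\delta K_1n^2,\\
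&\mbox{avg}\,\big[(z\cdot(w_s-z))^2+(y(z)\cdot(w_s-z))^2\big]\leq C\delta(1+R^2)n^2 .
\end{align*}
Note that $\delta K_1\to0$ as $\delta\to0$. So if $\delta$ is small in terms of $\epsilon$ and $R$, at least half of the family is counted by $P_{z,y(z)}(A')$, and $|Az|\leq\epsilon n$. By (\ref{eq:band}), outside the exceptional event,
\begin{equation}\label{eq:tap}
\Pe(A)\leq e^{C\sqrt\epsilon\,n}\max\big\{e^{T(z)}:\ z\in{\cal N},\ |Az|\leq\epsilon n\big\}.
\end{equation}

\subsubsection{Optimizing over the center}

Let $1<p<\min(2,1/c)$. Fix one of the $O(n)$ values of $|z|^2$, which fixes $\theta$ and $b$. Inequality (\ref{eq:gordon}), with $pb$ in place of $a$, gives
\[
\E\max_{|Az|\leq\epsilon n}e^{pT(z)}\leq e^{nG(pv_\theta)+C\epsilon n}\,\E\max_ze^{p(T(z)+b\,g\cdot z)} .
\]
If $|g|\leq R\sqrt n$, the choice $y=g$ shows that
\[
T(z)+b\,g\cdot z\leq n(I-G(v_\theta))+\sum_i\log r_\theta(g_i),
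\]
and the right side does not involve $z$. If $|g|>R\sqrt n$, the choice $y=0$ gives the bound $C(n+\sqrt n|g|)$. We fix $R$ so large that this case contributes at most $e^{-K_0n}$. Now use (\ref{eq:tap}), recall that $\Pe\leq1$ on the exceptional event, and let $\epsilon\to0$:
\begin{equation}\label{eq:upper}
\limsup_n\frac1n\log\E\Pe(A)^p\leq pI+\max_{0\leq\theta\leq1}\big(G(pv_\theta)-pG(v_\theta)+\log\E r_\theta(g)^p\big).
\end{equation}
The terms $e^{-K_0n}$ have been absorbed, since the maximum is nonnegative and $pI>-K_0$.

\begin{theorem}\label{thm:above}
For all $p>1$ sufficiently close to one,
\[
\limsup_n\frac1n\log\E\Pe(A)^p\leq pI+(p-1)\Delta+C(p-1)^2 .
\]
\end{theorem}
\begin{proof}
Expand (\ref{eq:upper}) at $p=1$ by means of (\ref{eq:taylor}) and (\ref{eq:G}).
\end{proof}

\subsection{Moments of order $p<1$}

Fix $\theta\in(0,1)$, $\delta\in(0,\alpha/2)$ and $\epsilon\in(0,1/4)$, and write $\lambda=\lambda_\theta$. We then take $p<1$ close to one, and finally $n$ large. The constants $C$ and those in $O(\cdot)$ may depend on $\theta$ and $\delta$, but not on $\epsilon$ or $p$. All estimates are uniform in the index $j$ introduced next.

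\subsubsection{An interpolation}

Let $M=m-\lceil\delta n\rceil$. For $0\leq j\leq M$, let $K_{s,j}$ be the set of vectors in $D_s$ that are orthogonal to the first $j$ rows of $A$. Choose a smooth nonincreasing function $\zeta$ on $[0,\infty)$ with $\zeta(0)=1+|I|$ and $\zeta=0$ on $[\delta/2,\infty)$. Its role is to suppress trivial cones. For $0\leq\vartheta\leq\theta$ put
\[
h=\sqrt\vartheta\,g+\sqrt{1-\vartheta}\,g',\qquad w=\Pi_{K_{s,j}}h,\qquad \Xi=\tfrac c2|w|^2-n\zeta(|w|^2/n),
\]
\[
W=\E_{s,g'}e^{\Xi},\qquad U_{j,\vartheta}=\E W^p,\qquad L_j=e^{n\psi}\kappa^{-j}.
\]
Let $d=d(h)$ be the face dimension for the cone $K_{s,j}$. We have $\nabla_h\Xi=\tilde c\,w$, where $\tilde c=c-2\zeta'(|w|^2/n)$. Here $c\leq\tilde c\leq C$, and $\nabla_h\Xi$ is $C$-Lipschitz.

Write $\la\cdot\ra$ for the average over $(s,g')$ with weight $e^\Xi/W$. Write $\P_p$ and $\E_p$ for the joint law, and its expectation, in which the first $j$ rows and $g$ have weight $W^p/U_{j,\vartheta}$ and $(s,g')$ is then drawn from $\la\cdot\ra$. Later rows remain independent standard Gaussians. Define the bad event
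\[
B=\Big\{\Big|\frac d{m-j}-1\Big|>\epsilon\Big\}\cup\Big\{\Big|\frac{|w|^2}{\kappa^2(m-j)}-1\Big|>\epsilon\Big\}.
\]
Outside $B$ we have $|w|^2>\delta n/2$ and $\tilde c=c$.

Under the original law $h$ is standard Gaussian. By (\ref{eq:crofton}), the weight $e^{c|w|^2/2}$ gives mass $v_{i+j}(D_s)\kappa^i$ to the event $\{d=i\}$ for $i\geq1$, and on this event it turns $|w|^2$ into $\kappa^2\chi_i^2$. On $\{d=0\}$ we have $e^\Xi=e^{-n(1+|I|)}\leq L_je^{-n/2}$. Hence (\ref{eq:vi}) and the tails of $\chi^2$ give
\[
\E[e^\Xi;B]\leq L_je^{-c_2n},\qquad \E[e^\Xi;|w|^2>yn]\leq L_je^{-yn/(4\kappa^2)}\quad(y\geq C),
\]
where $c_2=c_2(\epsilon,\delta)$. For any event $E$ put $W_E=\E_{s,g'}[e^\Xi;E]\leq W$. Then
\[
\P_p(E)=\frac{\E W^{p-1}W_E}{U_{j,\vartheta}}\leq\frac{\E W_E^p}{U_{j,\vartheta}}\leq\frac{(\E W_E)^p}{U_{j,\vartheta}} .
\]
Call $(j,\vartheta)$ \emph{heavy} if $U_{j,\vartheta}\geq\kappa^{-1}L_j^pe^{-(1-p)n\cD(\theta)}$. If $p$ is close enough to one, the last two displays show that every heavy pair satisfies
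\begin{equation}\label{eq:conc}
\E_p\big[(1+|w|^2/n)1_B\big]=o(1).
\end{equation}

\subsubsection{The effect of one more equation}

Assume that $j<M$ and that $(j,\theta)$ is heavy. Let $K=K_{s,j}$, let $a$ now denote row $j+1$ of $A$, and let $w^a=\Pi_{K\cap a^\perp}h$. We claim that, outside $B$,
\begin{equation}\label{eq:row}
|w^a|^2\leq|w|^2-\frac{(a\cdot w)^2}{d}+o(1)\qquad\mbox{in $\P_p$-probability.}
\end{equation}
For every real $\mu$ we have $|w^a|^2=(h-\mu a)\cdot w^a\leq|\Pi_K(h-\mu a)|\,|w^a|$. Therefore
\begin{equation}\label{eq:row2}
|w^a|^2\leq|\Pi_K(h-\mu a)|^2=|w|^2-2\mu\,a\cdot w+2\int_0^\mu(\mu-\nu)\,a^TJ(h-\nu a)a\,d\nu .
\end{equation}
We will take $\mu=(a\cdot w)/d$, which is $O_P(n^{-1/2})$ outside $B$. It thus suffices to prove, for each fixed $R'$,
\begin{equation}\label{eq:row3}
\sup_{|\nu|\leq R'/\sqrt n}\E_p\big|a^TJ(h-\nu a)a-d(h)\big|=o(n).
\end{equation}

Given the first $j$ rows, $g$ and $s$, the vector $h$ has a density $e^{-V}$ with $C$-Lipschitz $\nabla V$. This uses $\theta<1$. Put $S(h)=\Pi_Kh\cdot\nabla V(h)$. For a smooth vector field $F$, two integrations by parts give
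\[
\E(F\cdot\nabla V-\mbox{div}F)^2=\E\big[\mbox{tr}((\nabla F)^2)+F^T\nabla^2V\,F\big].
\]
Apply this to mollifications of $\Pi_K$. We obtain $\E_p(S(h)-d(h))^2\leq n+C\E_p|w|^2\leq Cn$. Similarly $\E_p|\nabla V|^2=\E_p\mbox{tr}\nabla^2V\leq Cn$. Since $a^TJ(h)a\sim\chi^2_{d(h)}$ given $h$, it follows that $a^TJ(h)a-S(h)=O_P(\sqrt n)$.

The relative entropy of $(h-\nu a,a)$ with respect to $(h,a)$ is $\E[V(h-\nu a)-V(h)]\leq CR'^2$. A bounded relative entropy preserves events of vanishing probability, so $a^TJ(h-\nu a)a-S(h-\nu a)=o_P(n)$. Finally,
\[
|S(h-\nu a)-S(h)|\leq C|\nu a|\big(|w|+|\nabla V(h)|+|\nu a|\big)=O_P(\sqrt n).
\]
The quantity inside the expectation in (\ref{eq:row3}) is therefore $o_P(n)$, uniformly in $\nu$. It is bounded by $|a|^2+n$. This proves (\ref{eq:row3}), and with it (\ref{eq:row}).

\subsubsection{One step of the interpolation}

We keep the same assumptions. Since $\tilde c\geq c$, adding the row $a$ multiplies $e^\Xi$ by at most $e^{-c(|w|^2-|w^a|^2)/2}\leq1$. So (\ref{eq:conc}) and (\ref{eq:row}) give
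\begin{equation}\label{eq:Y}
\kappa^p\,\frac{U_{j+1,\theta}}{U_{j,\theta}}\leq\E_pY^p+o(1),\qquad Y=\kappa\big\la1_{B^c}\,e^{-c(a\cdot w)^2/(2d)}\big\ra\in[0,\kappa].
\end{equation}
By Taylor's formula in $p$,
\begin{equation}\label{eq:Y2}
Y^p\leq Y-(1-p)Y\log Y+C(1-p)^2 .
\end{equation}
We bound the first two terms through the same overlap, $Q=\E_p|\la\hat w\ra|^2$, where $\hat w=1_{B^c}\,w/|w|$.

\smallskip\noindent\emph{The mean of $Y$.} Averaging over $a$ turns $\kappa e^{-c(a\cdot w)^2/(2d)}$ into $\kappa\sqrt{x/(x+c)}$, with $x=d/|w|^2$. This function of $x$ is concave. At $x=\kappa^{-2}$ it has value one and slope $(\kappa^2-1)/2$. Hence
\[
\E_pY\leq1+\frac{\kappa^2-1}2\,\E_p\Big[1_{B^c}\Big(\frac d{|w|^2}-\kappa^{-2}\Big)\Big].
\]
Under $\P_p$, the density of $(g,g')$ is proportional to $e^{-(|g|^2+|g'|^2)/2}\,W^{p-1}e^\Xi$, and $\nabla_g\log W=\sqrt\theta\la\tilde cw\ra$. Integrate by parts along the field $(\sqrt\theta F,\sqrt{1-\theta}F)$, where $F=w/\max(|w|^2,\delta n/2)$. This gives
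\[
\E_p\,\mbox{div}_hF=\E_p\big[F\cdot h-\tilde c\,F\cdot w\big]+(1-p)\theta\,\E_p\big[\la F\ra\cdot\la\tilde cw\ra\big].
\]
Outside $B$ we have $\mbox{div}_hF=(d-2)/|w|^2$ and $F\cdot h=F\cdot w=1$, and $|w|$ is constant up to a factor $1+O(\epsilon)$. Everywhere, $|F|\leq C/\sqrt n$, $|\mbox{div}_hF|\leq C$ and $0\leq F\cdot h=F\cdot w\leq1$. So $B$ contributes $o(1)$ by (\ref{eq:conc}), and
\[
\E_p\big[1_{B^c}\,d/|w|^2\big]=\kappa^{-2}+(1-p)\big(\theta cQ+O(\epsilon)\big)+o(1).
\]
Since $\theta(\kappa^2-1)=\lambda^2-1$, we conclude that
\begin{equation}\label{eq:mean}
\E_pY\leq1+(1-p)\Big(\frac{\lambda^2-1}2\,cQ+O(\epsilon)\Big)+o(1).
\end{equation}

\smallskip\noindent\emph{The entropy of $Y$.} Let $e$ be a unit vector parallel to $\la\hat w\ra$. It is independent of $a$. Put
\[
\phi=\log\lambda-\tfrac12(\lambda^2-1)(a\cdot e)^2,\qquad\mbox{so that}\quad\E_a\exp(\phi)=1 .
\]
Outside $B$ we have $c|w|^2/d=\kappa^2-1+O(\epsilon)$. Up to errors $O(\epsilon)$, the weight $\kappa e^{-c(a\cdot w)^2/(2d)}$ therefore has total mass one and gives $a\cdot e$ the second moment $1-c(\hat w\cdot e)^2$. We use the elementary inequality $Y\log Y\geq Y\phi+Y-\exp(\phi)$ and the bound $\la(\hat w\cdot e)^2\ra\geq|\la\hat w\ra|^2$. They give
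\begin{equation}\label{eq:ent}
\E_pY\log Y\geq-\omega(\lambda)+\frac{\lambda^2-1}2\,cQ-O(\epsilon)-o(1).
\end{equation}

When (\ref{eq:mean}) and (\ref{eq:ent}) are inserted in (\ref{eq:Y2}), the unknown overlap $Q$ cancels. Thus, for $1-p\leq\epsilon$ and large $n$, every heavy pair $(j,\theta)$ with $j<M$ satisfies
\begin{equation}\label{eq:step}
U_{j+1,\theta}\leq\kappa^{-p}\,e^{(1-p)(\omega(\lambda)+C_1\epsilon)}\,U_{j,\theta}.
\end{equation}

\subsubsection{Summing the steps}

After enlarging $C_1$ if necessary, we claim that for $0\leq j\leq M$,
\[
U_{j,\theta}\leq\bar U_j:=L_j^p\exp\Big((1-p)\big[-n\cD(\theta)+j\omega(\lambda)+C_1\epsilon(n+j)\big]\Big).
\]
For $j=0$, (\ref{eq:key}) gives $W\leq e^{n\psi+o(n)}\prod_ir_\theta(g_i)$, and the claim follows from (\ref{eq:taylor}). Suppose it holds at $j$. If $(j,\theta)$ is heavy, apply (\ref{eq:step}). If not, then $U_{j+1,\theta}\leq U_{j,\theta}\leq\bar U_j/\kappa\leq\bar U_{j+1}$. This completes the induction.

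Next we keep $j=M$ and lower $\vartheta$ from $\theta$ to $0$. Realize $\sqrt\vartheta g$ as a Brownian motion at time $\vartheta$. Then $W$ is a martingale in $\vartheta$, and It\^o's formula gives
\[
-\frac{\partial}{\partial\vartheta}\log U_{M,\vartheta}=\frac{p(1-p)}2\,\E_p|\la\tilde cw\ra|^2 .
\]
Whenever $U_{M,\vartheta}\geq\bar U_M$, the pair $(M,\vartheta)$ is heavy, and (\ref{eq:conc}) bounds the right side by $(1-p)\kappa^2\delta n$. It follows that $U_{M,0}\leq\bar U_Me^{(1-p)\kappa^2\delta n}$.

It remains to add the last $m-M$ rows. For $i>m-M$ we have $\P(\kappa^2\chi_i^2\geq\delta n/2)\geq1/2$. So, by (\ref{eq:crofton}) and with $W$ taken at $(M,0)$,
\[
\E[\Pe(A)\,|\,\mbox{first $M$ rows}]\leq2\kappa^{-(m-M)}\,\E_s\sum_{i>m-M}v_i(K_{s,M})\kappa^i\leq4\kappa^{-(m-M)}W .
\]
Jensen's inequality gives $\E\Pe(A)^p\leq4\kappa^{-p(m-M)}U_{M,0}$, and hence
\begin{equation}\label{eq:lower}
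\limsup_n\frac1n\log\E\Pe(A)^p\leq pI-(1-p)\big(\cD(\theta)-\alpha\,\omega(\lambda_\theta)-2C_1\epsilon-\kappa^2\delta\big).
\end{equation}

\begin{theorem}\label{thm:below}
For every $\epsilon_0>0$ and all $p<1$ sufficiently close to one,
\[
\limsup_n\frac1n\log\E\Pe(A)^p\leq pI-(1-p)(\Delta-\epsilon_0).
\]
\end{theorem}
\begin{proof}
By continuity, some $\theta\in(0,1)$ comes within $\epsilon_0/3$ of the maximum in (\ref{eq:Delta}). Now choose $\delta$, and then $\epsilon$, small in (\ref{eq:lower}).
\end{proof}

\subsection{Rare and typical matrices}

Let $\P^*$ be the law with density $\Pe(A)/\E\Pe(A)$ with respect to the Gaussian law. It is the conditional law of $A$ given that one independent random pattern has failed. For $p>1$,
\[
\P^*\big(\Pe\geq e^{n(I+\Delta+\epsilon)}\big)\leq e^{-(p-1)n(I+\Delta+\epsilon)}\,\frac{\E\Pe^p}{\E\Pe},
\]
and for $p<1$,
\[
\P^*\big(\Pe\leq e^{n(I+\Delta-\epsilon)}\big)\leq e^{(1-p)n(I+\Delta-\epsilon)}\,\frac{\E\Pe^p}{\E\Pe}.
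\]
By Theorems \ref{thm:ens}--\ref{thm:below}, both bounds are exponentially small when $p$ is close to one. So for every $\epsilon>0$,
\begin{equation}\label{eq:planted}
\big|\tfrac1n\log\Pe(A)-I-\Delta\big|\leq\epsilon\qquad\mbox{with overwhelming $\P^*$-probability.}
\end{equation}

Suppose now that $\Delta=0$. Then (\ref{eq:planted}) shows that ${\cal A}=\{A':\Pe(A')\geq e^{n(I-\epsilon)}\}$ has Gaussian probability at least $e^{-2\epsilon n}$. We upgrade this to a statement about typical matrices.

By Gaussian isoperimetry, with overwhelming probability $A$ is within Frobenius distance $4\sqrt{\epsilon n}$ of some $A'\in\cal A$. Also with overwhelming probability, the $m$-th singular value of $A$ is at least $(1-\sqrt\alpha)\sqrt n/2$. Let $s$ fail for $A'$. Project its witness onto $\ker A$ and rescale. Since $f_s$ is $\sqrt n$-Lipschitz, for small $\epsilon$ we get a vector with
\begin{equation}\label{eq:near}
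Aw=0,\qquad|w|^2=Nn,\qquad f_s(w)\leq C_2\sqrt\epsilon\,n .
\end{equation}
We will make $w$ an exact witness by changing a few signs of $s$.

Let $e_s(w)=\sum_{i:\,s_i=\pm}(s_iw_i)_+$. Call $s$ \emph{exceptional} if some $w\in\ker A$ with $|w|^2=Nn$ satisfies both $f_s(w)\leq\delta_0n$ and $e_s(w)\leq\delta_0n$. Any $w$ of this norm satisfying the two inequalities obeys
\[
g\cdot w\leq\tfrac12Nn+(\tau+1)\delta_0n+\max_{w'}\big(g\cdot w'-\tfrac12|w'|^2-\tau f_s(w')-e_s(w')\big).
\]
The maximum separates over the coordinates, and the extra term $e_s$ replaces $Z_\pm$ by a strictly smaller number. Apply (\ref{eq:gordon}) with $a=c$, and note that $G(c\sqrt N)+cN/2=-\alpha\log\kappa$. For a small fixed $\delta_0$, this shows that each $s$ is exceptional with probability at most $e^{n(I-2c_3)}$. So with overwhelming probability the exceptional patterns form a fraction at most $e^{n(I-c_3)}$. Neither $\delta_0$ nor $c_3$ depends on $\epsilon$.

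For small $\epsilon$, a fraction at least $e^{n(I-\epsilon)}/2$ of the patterns therefore admit a vector (\ref{eq:near}) with $e_s(w)>\delta_0n$. Put $\gamma=C_2\sqrt\epsilon/\delta_0$. Flip the signs $s_i$ belonging to the $\lceil\gamma n\rceil$ largest positive terms of $e_s(w)$, or to all positive terms if there are fewer. This lowers $f_s(w)$ by at least $2\gamma\delta_0n$, so the new pattern fails for $A$. Each pattern arises from at most $\sum_{i\leq\lceil\gamma n\rceil}\binom ni$ others. Hence, with overwhelming probability,
\begin{equation}\label{eq:typ}
\Pe(A)\geq\frac{e^{n(I-\epsilon)}}{2\sum_{i\leq\lceil\gamma n\rceil}\binom ni}.
\end{equation}
The exponent on the right tends to $I$ as $\epsilon\to0$. We can now state the main result.

\begin{theorem}[Partial $\ell_1$'s LDP for a fixed matrix]\label{thm:main}
Let $A$ be an $m\times n$ standard Gaussian matrix with $m/n\to\alpha\in(\alpha_w,1)$, and let the pattern be distributed as in Section \ref{sec:ens}. For the standard and the partial $\ell_1$, $\pi$ is given by (\ref{eq:pipartial}). Let $I$ and $\Delta$ be defined by (\ref{eq:taut}), (\ref{eq:r}) and (\ref{eq:Delta}), and let $\epsilon>0$.
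\begin{enumerate}
\item Given that one random pattern has failed, $|\frac1n\log\Pe(A)-(I+\Delta)|\leq\epsilon$ with overwhelming probability.
\item Some set of matrices of probability at most $e^{-n(\Delta-\epsilon)}$ carries all but an exponentially small share of $\E\Pe(A)$. Every set of probability at most $e^{-n(\Delta+\epsilon)}$ carries an exponentially small share.
\item If $\Delta=0$, then $|\frac1n\log\Pe(A)-I|\leq\epsilon$ with overwhelming probability.
\item If $\Delta>0$, there is $c_4>0$ such that $\Pe(A)\leq e^{n(I-c_4)}$ with overwhelming probability.
\end{enumerate}
In particular, $\frac1n\log\Pe(A)\to I$ in probability if and only if
\[
\cD(\theta)\leq\frac\alpha2\Big(\theta(\kappa^2-1)-\log\big(1+\theta(\kappa^2-1)\big)\Big)\qquad\mbox{for all }\theta\in[0,1].
\]
\end{theorem}
\begin{proof}
Part 1 is (\ref{eq:planted}). On the event in (\ref{eq:planted}), taken with $\epsilon/3$, the density of $\P^*$ lies between $e^{n(\Delta-\epsilon/2)}$ and $e^{n(\Delta+\epsilon/2)}$. This gives both claims of part 2. Part 3 follows from (\ref{eq:typ}) and Markov's inequality. For part 4, take $\epsilon_0=\Delta/2$ in Theorem \ref{thm:below} and apply Markov's inequality to $\Pe^p$.
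\end{proof}

\subsection{Properties of $\Delta$}

We now check that both alternatives occur for every $\pi$.

\subsubsection{Near the phase transition}

It\^o's formula gives
\[
\cD'(\theta)=\frac12\,\E\,\frac{\big(\E_{g'}r'(\sqrt\theta g+\sqrt{1-\theta}g')\big)^2}{r_\theta(g)} .
\]
The function $r'$ is odd. Its Hermite expansion therefore shows that the numerator has mean at most $\theta\,\E r'(g)^2$. The denominator is at least $r_{min}=\sum_\sigma\pi_\sigma/Z_\sigma$. On the other hand,
\[
\frac{d}{d\theta}\,\alpha\,\omega(\lambda_\theta)=\frac{\alpha\theta(\kappa^2-1)^2}{2\lambda_\theta^2}\geq\frac{\alpha\theta c^2}2 .
\]
So $\Delta=0$ as soon as $\E r'(g)^2\leq\alpha c^2r_{min}$. Let $\alpha\downarrow\alpha_w$. Then $c\to0$, $r_{min}\to1$, and
\[
\frac{\E r'(g)^2}{c^2}\to\E\Big(\sum_\sigma\pi_\sigma u_\sigma(g)\Big)^2<\sum_\sigma\pi_\sigma\E u_\sigma(g)^2=\alpha_w .
\]
The inequality is strict because $u_+\neq u_-$, and the last equality is (\ref{eq:stat}) at $\kappa=1$. The condition thus holds on an interval to the right of $\alpha_w$.

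\subsubsection{Far from the phase transition}

Equations (\ref{eq:taut}) and (\ref{eq:stat}) give $\E u(H-u)=0$ and $\E(H-u)^2=1-\alpha$. Hence $\Sigma^2:=\E H^2=1-\alpha+\alpha\kappa^2\leq\kappa^2$. Let $\cD_0$ be the relative entropy of $H/\Sigma$ with respect to $N(0,1)$. Then $\cD(1)=\cD_0+\omega(\Sigma)$, so
\[
\Delta\geq\cD(1)-\alpha\,\omega(\kappa)=\cD_0-\log\Sigma+\alpha\log\kappa\geq\cD_0-(1-\alpha)\log\kappa .
\]
Let $\alpha\uparrow1$. Then $t$ has a finite positive limit and $\tau^2$ is of order $1-\alpha$, so $(1-\alpha)\log\kappa\to0$. By Section \ref{sec:scalar}, $H/\Sigma$ converges in law to the density
\[
\pi_*\varphi(x)+\pi_+\varphi(x+t)+\pi_-\varphi(x-t)+\pi_0\frac{\varphi(|x|+t)}{2\Phi(-t)} .
\]
This density has a corner at zero, so it is not Gaussian. Relative entropy is lower semicontinuous, and therefore $\liminf\cD_0>0$.

\begin{theorem}[A second phase transition]\label{thm:prop}
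For every $\pi$ there are $\alpha_w<\alpha_1\leq\alpha_2<1$ with the following properties. For $\alpha\in(\alpha_w,\alpha_1)$, a typical matrix has error exponent $I$. For $\alpha\in(\alpha_2,1)$, its error probability is exponentially smaller than the ensemble average.
\end{theorem}
\begin{proof}
The two computations give $\Delta=0$ on the first interval and $\Delta>0$ on the second. Apply parts 3 and 4 of Theorem \ref{thm:main}.
\end{proof}

This holds at every sparsity level, including those at which uniform recovery is impossible for every $\alpha<1$. The second transition is therefore distinct from the strong threshold.

\section{Hidden partial $\ell_1$}\label{sec:hid}

In the hidden partial $\ell_1$, the set $\Gamma$ has $k$ elements, of which $\eta k$ belong to the support. Draw the support and the signs uniformly, and then draw $\Gamma$ uniformly among such sets. The resulting pattern is uniform among those with $k$ stars and $n-(2-\eta)k$ zeros.

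\begin{theorem}[Hidden partial $\ell_1$'s LDP for a fixed matrix]
Let $0\leq\eta<1$ and $0<(2-\eta)\beta<1$. Theorems \ref{thm:main} and \ref{thm:prop} hold for the hidden partial $\ell_1$, with
\[
\pi_0=1-(2-\eta)\beta,\qquad\pi_\pm=(1-\eta)\beta/2,\qquad\pi_*=\beta .
\]
\end{theorem}
\begin{proof}
Failure depends on $(\tilde x,\Gamma)$ only through the pattern, and Sections \ref{sec:ens} and \ref{sec:fixed} treat a general $\pi$.
\end{proof}

One may also keep $\Gamma$ the same for all signals. Projecting out the columns indexed by $\Gamma$ then leaves a standard $\ell_1$ problem with an $(m-|\Gamma|)\times(n-|\Gamma|)$ Gaussian matrix. Theorem \ref{thm:main} applies to it with $\pi_*=0$.

\section{Conclusion}

The ensemble error exponent of $\ell_1$ optimization describes a single Gaussian matrix exactly when the scalar inequality in Theorem \ref{thm:main} holds. It holds next to the phase transition, so there the formulas of \cite{StoLDP,StoPartial} can be used for a matrix that is drawn once. Where it fails, the ensemble error comes from exponentially rare matrices, and $\Delta$ gives both their probability and their error rate.

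Two questions are left open. When $\Delta>0$ we prove that the typical exponent is strictly better than $I$, but we do not compute it. We expect that this requires an interpolation with several levels of conditioning. We also do not prove that $\{\alpha:\Delta=0\}$ is an interval, which by Theorem \ref{thm:main} is now a question about the explicit function in (\ref{eq:Delta}).

\end{document}
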